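# Optimal inapproximability of one-way teleportation and the limits of k-PPT-extendibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Holdsworth, Singh, and Wilde bounded the error of teleportation with an arbitrary resource state by relaxing one-way LOCC to two-PPT-extendible channels. They asked what higher levels, other semi-definite constraints, and semi-definite tightenings can achieve. We address these questions in the worst case, for every fixed target dimension $d\ge2$ and accuracy $\varepsilon\in(0,1)$.

First, it is NP-hard to distinguish states that teleport a $d$-dimensional system perfectly from states whose error is within $\varepsilon$ of the value $1-1/d$ attained with no resource. The latter states can also be required to have one-way distillable entanglement at most $3\varepsilon$. Second, there are such useless states, of local dimension at most $n$, for which the $k$-PPT-extendible bound on the error is exactly zero up to $k=\Omega(n)$. Both results also hold for approximate quantum error correction. Third, the smallest semi-definite relaxation of one-way LOCC that approximates the teleportation error to within $\varepsilon$ has size $e^{\Theta(n)}$. The lower bound on the size uses a recent rank theorem of Pelleriti and Pokutta. Throughout, classical communication is allowed only from sender to receiver.

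## I. Introduction

Teleportation turns a maximally entangled pair and a classical message into a noiseless quantum channel [1]. The states available in practice are mixed, and one would like to know how small an error a given state allows [2]. When messages travel only from sender to receiver, this is an optimization over one-way local operations and classical communication (LOCC). It is closely tied to finding the best code for a noisy channel [3].

Holdsworth, Singh, and Wilde [4] obtained computable lower bounds for both problems by optimizing over two-PPT-extendible channels, building on [5, 6]. Among their open directions are the use of $k>2$ extensions, the search for further semi-definite constraints, and the search for semi-definite tightenings. Each is a way of asking whether the teleportation error can be estimated to a fixed accuracy at reasonable cost.

There were grounds for hope. The NP-hardness results for separability that motivate these relaxations require inverse-polynomial accuracy [7]. Logarithmically many extensions make a *state* look separable to one-way LOCC tests [8]. For classical channels, a linear program approximates the optimal success probability of coding within a constant factor [9].

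In this paper we show that the answer is negative, with the largest possible gap. Call a resource *useless* if it beats the no-entanglement error by at most $\varepsilon$ and many copies of it support only a rate $O(\varepsilon)$. The precise definition is Eq. (2) below. For fixed $d$ and $\varepsilon$, we prove the following.

1. Distinguishing a perfect resource from a useless one is NP-hard (Theorem 4). For a qubit, the two cases are average teleportation fidelity $1$ and at most $2/3+\varepsilon$.
2. Some useless resources look perfect to the $k$-PPT-extendible relaxation for a number of levels linear in their dimension (Theorem 6).
3. Any semi-definite relaxation of one-way LOCC that certifies an error of just $\varepsilon$ for every useless state has size exponential in the local dimension. Exponential size suffices for both a relaxation and a tightening of accuracy $\varepsilon$ (Theorem 7).

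The last two statements need no assumption from complexity theory.

The closest hardness results that we know concern channels. Delsol, Fawzi, Kochanowski, and Ramachandran [10] showed that the trace-norm contraction coefficient is NP-hard to approximate within a factor $1/\sqrt2+\varepsilon$. They also showed that perfect transmission of a classical bit is NP-hard to decide, with an inverse-polynomial gap. The quantum capacity is QMA-hard to estimate for channels given as circuits [11], and a recent preprint shows that it is uncomputable [12].

For separable states, Harrow, Natarajan, and Wu [13] transferred sum-of-squares lower bounds to extendibility hierarchies, and we use their method of transfer. At constant accuracy their bound on the level is roughly logarithmic in the dimension. Size lower bounds for relaxations of the separable states appear in [13, 14].

All of our lower bounds come from one construction, which turns a two-prover game into a channel. The channel encrypts a data register with a key determined by its action on a control register, as do the retrocorrectable and rocket channels [15]. We design this action so that recovering the key requires both a coherent superposition of questions and a good strategy for the game. The probability of recovery is then bounded by a multiplicative game parameter of Dinur and Steurer [16], and privacy amplification [17] turns this into a converse bound.

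Teleportation poses an additional difficulty. The sender cannot choose an input, and can only steer one by a complete measurement. The good inputs must therefore resolve the identity. We arrange this with random signs and with the symmetry behind the zero-knowledge proof for three-coloring [18, 19].

### A. Organization of the paper

Section II gives background on simulation errors, relaxations, and games. Section III constructs the resource and states its achievability and converse bounds. Section IV treats NP-hardness, Section V treats $k$-PPT-extendibility, and Section VI treats general semi-definite relaxations and tightenings. Section VII lists open questions. The longer proofs are in the appendices.

## II. Background on simulation errors, relaxations, and games

### A. Simulation errors

Let $\Phi^K$ be the maximally entangled state of Schmidt rank $K$. The Choi state of a channel $\mathcal N$ is $(\mathrm{id}\otimes\mathcal N)(\Phi)$. The entanglement fidelity of a channel $\mathcal S$ on a $K$-dimensional system is $F(\mathcal S)=\operatorname{Tr}[\Phi^K(\mathrm{id}\otimes\mathcal S)(\Phi^K)]$.

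A teleportation protocol is a one-way LOCC channel

$$
\mathcal L(\omega_{A\hat A\hat B})=\sum_x\mathcal D^x_{\hat B\to B}\big(\operatorname{Tr}_{A\hat A}[\Lambda^x_{A\hat A}\,\omega_{A\hat A\hat B}]\big),\tag{1}
$$

where $\{\Lambda^x\}$ is a POVM and each $\mathcal D^x$ is a channel. With the resource state $\rho_{\hat A\hat B}$, it simulates the channel $\mathcal L(\cdot\otimes\rho)$.

With a resource channel $\mathcal N$, a one-way LOCC superchannel simulates $\sum_x\mathcal D^x\circ\mathcal N\circ\mathcal E^x$, where $\{\mathcal E^x\}$ is an instrument. Local operations and common randomness (LOCR) is the special case in which each $\mathcal E^x$ is a multiple of a channel.

Let $X$ be a state or a channel, and let the target dimension be $K$. We write $e^K_{\rm 1WL}(X)$ for the infimum of $\frac12\|\mathrm{id}^K-\mathcal S\|_\diamond$ over the simulated channels $\mathcal S$, and $F^K(X)$ for the supremum of $F(\mathcal S)$.

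Twirling a protocol over unitaries on its input and output preserves one-way LOCC and the entanglement fidelity. A twirled channel $\mathcal S$ has error exactly $1-F(\mathcal S)$. Hence $e^K_{\rm 1WL}=1-F^K$ [4, Proposition 1 and its proof]. Classical communication alone attains fidelity $1/K$, and no entanglement-breaking channel exceeds this value.

We call $X$ **$\varepsilon$-useless** if

$$
F^K(X^{\otimes m})\le\frac1K+\frac{(1+\varepsilon)^m-1}{\sqrt K}\qquad\text{for all }K\ge2,\ m\ge1.\tag{2}
$$

Taking $m=1$ gives $e^K_{\rm 1WL}(X)\ge1-1/K-\varepsilon$. Moreover, the fidelity decays exponentially in $m$ at every rate above $2\log_2(1+\varepsilon)\le3\varepsilon$. The one-way distillable entanglement, or the forward-assisted quantum capacity, is therefore at most $3\varepsilon$.

Alice can create the Choi state by using the channel once. Thus the Choi state of an $\varepsilon$-useless channel is $\varepsilon$-useless.

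### B. k-PPT-extendible channels and general relaxations

A bipartite channel is **$k$-PPT-extendible** if there is a channel on one Alice and $k$ Bobs with the following properties.

1. It is covariant under permutations of the Bobs.
2. Discarding the output of any Bob leaves a channel that ignores his input. Discarding all Bobs but one leaves the original channel.
3. Its Choi operator stays positive semi-definite when the systems of any set of parties are transposed.

In the **non-signaling** version, discarding Alice's output must also leave a channel that ignores her input. For $k=2$ these are the definitions of [4].

We write $e^d_{k\rm PE}(\rho)$ for the teleportation error minimized over $k$-PPT-extendible channels. We write $e^d_{k\rm PENS}(\mathcal N)$ for the error minimized over superchannels whose bipartite channel is $k$-PPT-extendible and non-signaling. These are lower bounds on the one-way LOCC and LOCR errors, respectively.

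More generally, fix $\dim A=\dim B=d$ and $\dim\hat A=\dim\hat B=n$. A set $\mathfrak S$ of channels $A\hat A\hat B\to B$ has **size** at most $R$ if its Choi operators form an affine image of an affine slice of the cone of real positive semi-definite $R\times R$ matrices. It is a **relaxation** if it contains all channels of the form (1), and a **tightening** if it contains only such channels. We write $e_{\mathfrak S}(\rho)$ for the teleportation error minimized over $\mathfrak S$.

### C. Projection games

A **game** $G$ has finite question sets $U,V$, finite label sets $\Sigma,\Xi$, and an index set $J$ of size $D$. Each pair $(v,j)\in V\times J$ is an edge. It joins $v$ to a question $u(v,j)\in U$ and carries a projection $\pi_{vj}:\Sigma\to\Xi$. Every $u\in U$ lies on exactly $L$ edges, so that $L|U|=D|V|$. We give $J$ and $\Sigma$ arbitrary abelian group structures and put $q=|\Sigma|$.

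A **labeling** $\ell$ maps $U$ to $\Sigma$ and $V$ to $\Xi$. It satisfies the edge $(v,j)$ if $\pi_{vj}(\ell(u(v,j)))=\ell(v)$. The largest fraction of edges that a labeling satisfies is $\operatorname{val}(G)$. A random labeling is **balanced** if $\ell(u)$ is uniform on $\Sigma$ for every $u\in U$.

For $f:U\times\Sigma\to\mathbb R$ and $g:U\to\mathbb R$, define

$$
(Gf)(v,b)=\mathbb E_j\sum_{a:\,\pi_{vj}(a)=b}f(u(v,j),a),
$$

$$
(Tf)(u)=\sum_af(u,a),\qquad(\mathsf Ag)(v)=\mathbb E_j\,g(u(v,j)).
$$

Norms of such functions are Euclidean, with an average over questions and a sum over labels. Following Dinur and Steurer [16], let

$$
\lambda(G)=\sup_{f\ge0,\ f\neq0}\frac{\|Gf\|}{\|Tf\|}.
$$

For $f\ge0$ we have

$$
\|Gf\|\le\|\mathsf ATf\|\le\|Tf\|,\qquad\|Gf\|^2\le\operatorname{val}(G)\,\max_u(Tf)(u)^2.\tag{3}
$$

The first chain uses $\sum_b(Gf)(v,b)=(\mathsf ATf)(v)$. For the second inequality, scale so that $Tf\le1$. Then $\|Gf\|^2\le\mathbb E_v\max_b(Gf)(v,b)$. This is at most $\operatorname{val}(G)$, because each $f(u,\cdot)$ is a subnormalized distribution on labels.

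The product $G_1\otimes G_2$ is formed by taking products of all sets and projections. All of the operators above have nonnegative entries. Applying the definition of $\lambda$ to one factor at a time gives, for $f\ge0$,

$$
\|(G_1\otimes G_2)f\|\le\lambda(G_1)\|(T\otimes G_2)f\|\le\lambda(G_1)\lambda(G_2)\|(T\otimes T)f\|.
$$

Therefore, as in [16],

$$
\lambda(G^{\otimes s})\le\lambda(G)^s.\tag{4}
$$

## III. A teleportation resource built from a game

### A. The channel and its Choi state

The channel has a control input $C$, with basis $\{|u,a\rangle:u\in U,\ a\in\Sigma\}$, and a $d$-dimensional data input $Q$. For $v\in V$ and $b\in\Xi$, let

$$
M_{vb}=\frac1{\sqrt L}\sum_{j\in J}\ \sum_{a:\,\pi_{vj}(a)=b}|j,a\rangle\langle u(v,j),a|.
$$

These operators satisfy $\sum_{v,b}M_{vb}^\dagger M_{vb}=I$. For a character $\chi$ of $J$ and an element $c\in\Sigma$, define a unitary by $Z_{\chi c}|j,a\rangle=\chi(j)|j,a+c\rangle$.

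A **key** is a triple $\kappa=(\chi,c,b)$. The maps

$$
\mathcal I_\kappa(\omega_C)=\frac1{Dq}\sum_v|v\rangle\langle v|\otimes Z_{\chi c}M_{vb}\,\omega_C\,M_{vb}^\dagger Z_{\chi c}^\dagger\tag{5}
$$

form an instrument. The instrument of a product game is the tensor product of the instruments of its factors.

Let $\mathcal W_w$, for $w\in\mathbb Z_d^2$, be conjugation by a Heisenberg–Weyl operator on $Q$. Let $h$ be a uniformly random function from keys to $\mathbb Z_d^2$. Our channel is

$$
\mathcal N_G=\mathbb E_h\,|h\rangle\langle h|\otimes\sum_\kappa\mathcal I_\kappa\otimes\mathcal W_{h(\kappa)},\tag{6}
$$

and our resource state $\rho_G$ is its Choi state. Bob receives $h$ and $v$, but he does not receive $\kappa$.

The design rests on a count of dimensions. Bob's register with basis $|j,a\rangle$ is just large enough to carry $(\chi,c)$. If he reads both, no room is left for $b$, and he must predict it from $v$. Reading $\chi$ also requires coherence among the neighbors of $v$, which Alice must supply without knowing $v$.

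### B. Protocols from labelings

Given any labeling $\ell$ and signs $\theta\in\{\pm1\}^U$, define

$$
|\psi^{\ell\theta}\rangle=\frac1{\sqrt{|U|}}\sum_u\theta_u|u,\ell(u)\rangle,
$$

$$
|\beta^{\ell\theta}_{v\chi c}\rangle=\frac1{\sqrt D}\sum_j\chi(j)\,\theta_{u(v,j)}\,|j,\ell(u(v,j))+c\rangle.
$$

For fixed $v$, the vectors $\beta^{\ell\theta}_{v\chi c}$ form an orthonormal basis. The encoder $\mathcal E^{\ell\theta}$ puts its input in $Q$ and prepares $\psi^{\ell\theta}$ in $C$. The decoder $\mathcal D^{\ell\theta}$ reads $h$ and $v$, measures in this basis to obtain $(\chi,c)$, and applies $\mathcal W^{-1}_{h(\chi,c,\ell(v))}$ to $Q$.

**Proposition 1.**

*(a) There is a decomposition $\mathcal D^{\ell\theta}\circ\mathcal N_G\circ\mathcal E^{\ell\theta}=\sum_v\mathcal S_v$ into completely positive maps. Among the labels and projections, $\mathcal S_v$ depends only on the labels of $v$ and its neighbors and on the projections at $v$. If $\ell$ satisfies every edge at $v$, then $\mathcal S_v=\mathrm{id}^d/|V|$.*

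*(b) Every balanced random labeling defines a one-way LOCC channel $\mathcal L$, independent of the projections, such that*

$$
\mathcal L(\cdot\otimes\rho_G)=\mathbb E_{\ell,\theta,w}\ \mathcal W_w^{-1}\circ\mathcal D^{\ell\theta}\circ\mathcal N_G\circ\mathcal E^{\ell\theta}\circ\mathcal W_w.\tag{7}
$$

*Here $\theta$ and $w$ are uniform, and $\ell,\theta,w$ are independent.*

**Proof.** Let $\mathcal S_v$ be the contribution of the term $v$ in (5). The stated dependence is immediate. If all edges at $v$ are satisfied, then

$$
Z_{\chi c}M_{vb}|\psi^{\ell\theta}\rangle=\delta_{b,\ell(v)}\,|V|^{-1/2}\,|\beta^{\ell\theta}_{v\chi c}\rangle.
$$

The decoder then finds the key and undoes the encryption, which proves (a).

For (b), the random signs remove the off-diagonal terms of $|\psi^{\ell\theta}\rangle\langle\psi^{\ell\theta}|$, and balance makes the diagonal uniform. Hence the operators $\Pr(\ell,\theta)\,|U|q\,|\psi^{\ell\theta}\rangle\langle\psi^{\ell\theta}|$ form a POVM. Alice applies it to her reference system for $C$. Since the vectors are real, this prepares $\psi^{\ell\theta}$ at the channel input with probability $\Pr(\ell,\theta)$.

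She also performs a Bell measurement on $A$ and her reference system for $Q$. This places her input in $Q$, rotated by a uniformly random $\mathcal W_w$. She sends both outcomes to Bob, who applies $\mathcal W_w^{-1}\circ\mathcal D^{\ell\theta}$. ∎

### C. Converse bounds

**Proposition 2.** *For every state $\omega_{RC}$, with $R$ of dimension $d_R$, and every POVM $\{E_\kappa\}$ on $R$ and the output of (5),*

$$
\sum_\kappa\operatorname{Tr}[E_\kappa(\mathrm{id}_R\otimes\mathcal I_\kappa)(\omega)]\le d_R\,\lambda(G).
$$

**Proof.** See Appendix A. ∎

**Proposition 3.** *For every game $G$, both $\mathcal N_G$ and $\rho_G$ are $\varepsilon$-useless with $\varepsilon=d^2\lambda(G)^{1/6}$.*

**Proof.** See Appendix B. ∎

## IV. Hardness of approximating the simulation error

In the next statement the input is the Choi state, written out as a matrix. Its entries lie in a cyclotomic field that depends only on $d$ and $\varepsilon$.

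**Theorem 4.** *Fix $d\ge2$ and $\varepsilon>0$. Given a channel $\mathcal N$ with Choi state $\rho$, it is NP-hard to distinguish the following two cases.*

- *Yes: $e^d_{\rm 1WL}(\rho)=0$, and $\mathcal D\circ\mathcal N\circ\mathcal E=\mathrm{id}^d$ for some encoder $\mathcal E$ and decoder $\mathcal D$.*
- *No: $\rho$ and $\mathcal N$ are $\varepsilon$-useless. In particular, both have one-way LOCC error at least $1-1/d-\varepsilon$.*

**Proof.** See Appendix C. ∎

The gap for teleportation is optimal, since $0\le e^d_{\rm 1WL}(\rho)\le1-1/d$ for every state. Unless P = NP, no polynomial-time algorithm improves by a constant on the worst-case accuracy obtained by always reporting the midpoint of this interval.

## V. Performance of k-PPT-extendibility

### A. A family of locally consistent games

We use random linear systems of the kind studied by Grigoriev, Schoenebeck, and Tulsiani [20], arranged so that every assignment gives a balanced random labeling.

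Let $\mathbb F$ be the field with $p=2^r\ge8$ elements, and put $D=p^3$ and $J=\mathbb Z_D$. Let $U=J\times[N]$ and $V=\mathbb F\times[N]$. For each $(j,i)\in J\times\mathbb F$, choose a perfect matching between $\{j\}\times[N]$ and $\{i\}\times[N]$. Each $u$ then has one neighbor $v(u,i)$ in $\{i\}\times[N]$ for each $i$. Each $v$ has one neighbor $u(v,j)$ in $\{j\}\times[N]$ for each $j$.

Let $\Sigma$ be the polynomials over $\mathbb F$ of degree at most three, and let $\Xi=\mathbb F$. Fix a four-element set $I_0\subset\mathbb F$. A **shift** is an array $z\in\mathbb F^{U\times\mathbb F}$ with $z_{ui}=0$ for $i\in I_0$. In the game $G_z$, the edge between $u$ and $v(u,i)$ carries the projection $a\mapsto a(i)+z_{ui}$.

For $x\in\mathbb F^V$, let $a_u^x\in\Sigma$ interpolate the values $x_{v(u,i)}$ at the points $i\in I_0$. Define a linear map $H$ into the shifts by

$$
(Hx)_{ui}=x_{v(u,i)}-a_u^x(i).
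$$

Choose $a_0\in\Sigma$ uniformly, and set

$$
\ell(u)=a^x_u+a_0,\qquad\ell(v)=x_v+a_0(i)\quad\text{for }v\in\{i\}\times[N].\tag{8}
$$

This random labeling is balanced and does not depend on $z$. It satisfies all edges of $G_z$ at $u$ exactly when $(Hx)_u=z_u$. Let $\mathcal L^x$ be the teleportation protocol that Proposition 1(b) assigns to it.

For a shift $y$, let $|y|$ count the $u$ with $y_u\ne0$. For $\xi\in\mathbb F^V$, let $|\xi|$ be its Hamming weight.

**Proposition 5.** *For every $\delta>0$ there are $p$ and $\alpha>0$ such that, for all large $N$, the matchings and a shift $z^*$ can be chosen with the following properties.*

*(a) $\lambda(G_{z^*+Hx})\le\delta$ for every $x\in\mathbb F^V$.*

*(b) $|H^{\mathsf T}y|\ge|y|$ whenever $|y|\le\alpha N$.*

**Proof.** See Appendix D. ∎

### B. Failure of linearly many levels

**Theorem 6.** *Fix $d\ge2$ and $\varepsilon>0$. There is $\eta>0$ such that the following holds for all large $n$. There is a channel $\mathcal N$, with input and output dimensions at most $n$, such that $\mathcal N$ and its Choi state $\rho$ are $\varepsilon$-useless, and yet*

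$$
e^d_{k\rm PE}(\rho)=e^d_{k\rm PENS}(\mathcal N)=0\qquad\text{for all }2\le k\le\eta n.
$$

**Proof.** See Appendix E. ∎

The extension in the proof satisfies all the conditions of Section II B together. The theorem therefore also covers relaxations that impose only some of them.

## VI. Size of semi-definite relaxations and tightenings

We now allow arbitrary semi-definite constraints. They may depend on $d$, $n$, and $\varepsilon$, but not on the resource state.

**Theorem 7.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $\eta,\eta'>0$ such that the following hold for all large local dimensions $n$.*

*(a) If a relaxation $\mathfrak S$ satisfies $e_{\mathfrak S}(\rho)\ge\varepsilon$ for every $\varepsilon$-useless state $\rho$, then its size is at least $e^{\eta n}$.*

*(b) There are a relaxation $\mathfrak S$ and a tightening $\mathfrak T$, each of size at most $e^{\eta'n}$, such that every state $\rho$ satisfies*

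$$
e_{\mathfrak S}(\rho)\le e^d_{\rm 1WL}(\rho)\le e_{\mathfrak T}(\rho)\le e_{\mathfrak S}(\rho)+\varepsilon.
$$

**Proof.** See Appendix F. Part (a) uses a rank theorem from the preprint [21], which is stated there. ∎

Consequently, for every fixed accuracy strictly between $0$ and $1-1/d$, the smallest relaxation achieving it has size $e^{\Theta(n)}$. To obtain the lower bound, apply (a) with $2\varepsilon$ smaller than the difference between $1-1/d$ and that accuracy. The size statement in the abstract is meant for this range: an accuracy of $1-1/d$ or more is achieved trivially by the set of all channels.

## VII. Conclusion

For one-way teleportation, it is NP-hard to separate perfect resources from useless ones. The $k$-PPT-extendible relaxation can fail to do so for linearly many levels, and the optimal size of a semi-definite relaxation at any fixed nontrivial accuracy is exponential in the local dimension. These are worst-case statements. They leave room for the bounds of [4] to be accurate on small or structured resources.

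Three questions remain open.

1. Does Theorem 4 hold for two-way LOCC? Our converse relies on Alice not learning $v$.
2. Do $O(n)$ levels of the hierarchy always suffice at fixed accuracy? For error correction, polynomially many levels suffice [6].
3. Which natural families of resource states admit accurate relaxations of polynomial size?

## Appendix A: Proof of Proposition 2

By linearity, the input may be taken pure. Suppose first that $d_R=1$, with input $\psi$. Write

$$
|\psi(u,a)|^2=\frac{g(u)^2P_u(a)}{|U|},
$$

where $g\ge0$, $\|g\|=1$, and each $P_u$ is a probability distribution. Put $g_{vj}=g(u(v,j))$, and let $P_{vj}$ be the image of $P_{u(v,j)}$ under $\pi_{vj}$. With $\Pi_j=|j\rangle\langle j|\otimes I$, we have

$$
\|\Pi_jM_{vb}\psi\|^2=\frac{g_{vj}^2\,P_{vj}(b)}{D|V|}.\tag{A1}
$$

The guessing probability is $p_{\rm g}=\sum_{v,b}\|Y_{vb}^{1/2}M_{vb}\psi\|^2$, where

$$
Y_{vb}=\frac1{Dq}\sum_{\chi,c}Z_{\chi c}^\dagger\,\langle v|E_{(\chi,c,b)}|v\rangle\,Z_{\chi c}.
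$$

Set $m_{vj}(b)=D\operatorname{Tr}[\Pi_jY_{vb}]$. The projector $\Pi_j$ commutes with every $Z_{\chi c}$ and has trace $q$, and the $E_\kappa$ sum to the identity. Hence $\sum_bm_{vj}(b)=1$.

We also have $\|Y_{vb}^{1/2}\Pi_j\|_\infty^2\le m_{vj}(b)/D$. The triangle inequality and (A1) now give

$$
\begin{aligned}
p_{\rm g}&\le\mathbb E_v\sum_b\Big(\mathbb E_j\,g_{vj}\sqrt{m_{vj}(b)P_{vj}(b)}\Big)^2\\
&=\mathbb E_{v,j,j'}\,g_{vj}g_{vj'}\sum_b\sqrt{m_{vj}(b)m_{vj'}(b)}\,\sqrt{P_{vj}(b)P_{vj'}(b)}\\
&\le\mathbb E_{v,j,j'}\,g_{vj}g_{vj'}\Big(\sum_bP_{vj}(b)P_{vj'}(b)\Big)^{1/2}\\
&\le\Big(\mathbb E_{v,j,j'}\,g_{vj}g_{vj'}\Big)^{1/2}\Big(\mathbb E_{v,j,j'}\,g_{vj}g_{vj'}\sum_bP_{vj}(b)P_{vj'}(b)\Big)^{1/2}.
\end{aligned}
$$

The last two steps are Cauchy–Schwarz inequalities, and the first of them uses $\sum_bm_{vj}(b)m_{vj'}(b)\le1$. The final expression equals $\|\mathsf Ag\|\,\|Gf\|$ for $f(u,a)=g(u)P_u(a)$. Since $Tf=g$ has norm one, $p_{\rm g}\le\lambda(G)$.

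For general $R$, write the input as $|\Psi\rangle=\sum_i|i\rangle_R|\psi_i\rangle_C$. The pinching inequality gives

$$
|\Psi\rangle\langle\Psi|\le d_R\sum_i|i\rangle\langle i|\otimes|\psi_i\rangle\langle\psi_i|.
$$

Apply the first case to each $\psi_i$ with the POVM $\{\langle i|E_\kappa|i\rangle\}_\kappa$, and use $\sum_i\|\psi_i\|^2=1$. ∎

## Appendix B: Proof of Proposition 3

It suffices to treat the channel. Write $\lambda=\lambda(G)$.

### 1. Expansion around an entanglement-breaking channel

Let $\mathcal N_0$ be obtained from (6) by replacing each $\mathcal W_{h(\kappa)}$ with the completely depolarizing channel $\mathbb E_w\mathcal W_w$. Put $\mathcal N_1=\mathcal N_G-\mathcal N_0$.

Averaging over the $Z_{\chi c}$ dephases $j$ in the computational basis and $a$ in the Fourier basis. The register $v$ is already classical. Thus $\sum_\kappa\mathcal I_\kappa$ is entanglement breaking, and so is $\mathcal N_0$.

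Fix a one-way LOCC superchannel for $m$ uses and target dimension $K$. For a map $\mathcal X$ inserted in place of $\mathcal N_G^{\otimes m}$, its fidelity is the linear functional

$$
\mathsf F(\mathcal X)=\sum_x\operatorname{Tr}[P^x(\mathrm{id}_R\otimes\mathcal X)(\omega^x)].\tag{B1}
$$

Here $\dim R=K$, the positive operators $\omega^x=(\mathrm{id}\otimes\mathcal E^x)(\Phi^K)$ have total trace one, and $P^x=(\mathrm{id}\otimes\mathcal D^{x\dagger})(\Phi^K)$ satisfies $0\le P^x\le I$.

For $S\subseteq[m]$, put $F_S=\mathsf F(\mathcal N_1^{\otimes S}\otimes\mathcal N_0^{\otimes S^c})$. Then $\mathsf F(\mathcal N_G^{\otimes m})=\sum_SF_S$ and $F_\emptyset\le1/K$. We bound the other terms in two ways, writing $s=|S|$.

### 2. A bound that decreases with K

In the completely positive order, $\mathcal N_G\le d^2\mathcal N_0$. Hence $-d^2\mathcal N_0\le\mathcal N_1\le d^2\mathcal N_0$.

Operator inequalities of the form $-Y\le X\le Y$ are preserved by tensor products, because they say that $X=Y^{1/2}X'Y^{1/2}$ for a Hermitian contraction $X'$. Apply this to the Choi operators. Since $\mathsf F$ is nonnegative on completely positive maps,

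$$
|F_S|\le d^{2s}F_\emptyset\le d^{2s}/K.\tag{B2}
$$

### 3. A bound that decreases with λ

The channel $\mathcal N_0^{\otimes S^c}$ is a measurement followed by a state preparation. Conditioning on its outcome in (B1) gives

$$
|F_S|\le\sup_\omega\|(\mathrm{id}_R\otimes\mathcal N_1^{\otimes s})(\omega)\|_1,
$$

where $\omega$ ranges over states on $RC^sQ^s$.

Fix $\omega$. Let $\kappa$, $h$, and $w$ now denote $s$-tuples, and define

$$
\sigma_\kappa=(\mathcal I_{\kappa_1}\otimes\cdots\otimes\mathcal I_{\kappa_s}\otimes\mathrm{id}_{RQ^s})(\omega),\qquad\sigma=\sum_\kappa\sigma_\kappa,
$$

$$
c_{hw}(\kappa)=\prod_{i=1}^s\big(\delta_{h_i(\kappa_i),w_i}-d^{-2}\big),\qquad X_{hw}=\sum_\kappa c_{hw}(\kappa)\,\sigma_\kappa.
$$

Then

$$
(\mathrm{id}_R\otimes\mathcal N_1^{\otimes s})(\omega)=\mathbb E_h\,|h\rangle\langle h|\otimes\sum_w\mathcal W_w(X_{hw}),
$$

whose trace norm is at most $\sum_w\mathbb E_h\|X_{hw}\|_1$.

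We use the second-moment argument of privacy amplification [17]. Since $\operatorname{Tr}\sigma=1$, Hölder's inequality gives $\|X_{hw}\|_1\le\|\sigma^{-1/4}X_{hw}\sigma^{-1/4}\|_2$, with inverses taken on the support.

The values of the functions $h_i$ are independent and uniform. Hence $\mathbb E_h[c_{hw}(\kappa)c_{hw}(\kappa')]$ vanishes for $\kappa\ne\kappa'$ and is at most $d^{-2s}$ for $\kappa=\kappa'$. It follows that

$$
\big(\mathbb E_h\|X_{hw}\|_1\big)^2\le d^{-2s}\sum_\kappa\operatorname{Tr}[\sigma^{-1/2}\sigma_\kappa\sigma^{-1/2}\sigma_\kappa].
$$

The sum is the probability of guessing $\kappa$ with the measurement $\{\sigma^{-1/2}\sigma_\kappa\sigma^{-1/2}\}$. Apply Proposition 2 to $G^{\otimes s}$ with side system $RQ^s$. By (4), this probability is at most $Kd^s\lambda^s$. Summing over the $d^{2s}$ values of $w$ yields

$$
|F_S|\le K^{1/2}(d^3\lambda)^{s/2}.\tag{B3}
$$

### 4. Combining the bounds

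Take the geometric mean of (B2) and (B3), with weights $2/3$ and $1/3$:

$$
|F_S|\le K^{-1/2}\big(d^{11/6}\lambda^{1/6}\big)^s\le K^{-1/2}\varepsilon^s.
$$

Summing over nonempty $S$ and adding $F_\emptyset\le1/K$ proves (2). ∎

## Appendix C: Proof of Theorem 4

We use two known facts.

- There is $\gamma>0$ for which it is NP-hard to distinguish three-colorable 5-regular graphs from 5-regular graphs in which every three-coloring leaves at least a fraction $\gamma$ of the edges monochromatic [19].
- There are constants $\Delta$ and $\mu<1$ such that, on any number of vertices, one can construct in polynomial time a $\Delta$-regular multigraph whose normalized adjacency operator has norm at most $\mu$ on functions of mean zero. Loops are allowed [22].

### 1. The game

Let $U$ be the edge set of the input graph, with each edge oriented arbitrarily. Let $\Xi$ be the three colors, and let $\Sigma$ be the six ordered pairs of distinct colors. Put $D=5\Delta$ and $V=V_0\sqcup V_1$, defined as follows.

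The set $V_0$ is the vertex set of the input graph. Each $v\in V_0$ is joined $\Delta$ times to each of its five incident edges. The projection returns the color that the pair assigns to $v$. Call this part of the game $G_0$.

The set $V_1$ is a copy of $U$. Place an expander as above on $U$, with normalized adjacency operator $\mathsf A_1$. Join each $v\in V_1$ five times to each of its expander neighbors. All of these projections equal one fixed constant map.

The resulting game $G$ has $L=7\Delta$, and $V_0$ is a fraction $2/7$ of $V$.

### 2. The two cases

Suppose that the graph is three-colorable. A proper coloring, composed with a uniformly random permutation of the colors, gives a balanced random labeling that satisfies every edge. Independent copies give such a labeling of $G^{\otimes t}$ for every $t$.

Suppose instead that every coloring leaves a fraction at least $\gamma$ of the edges monochromatic. Each monochromatic edge violates at least half of its constraints in $G_0$, so $\operatorname{val}(G_0)\le1-\gamma/2$.

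Take $f\ge0$ such that $g=Tf$ has norm one. Write $f(u,a)=g(u)P(u,a)$, where $P\ge0$ and $TP=1$. Let $\bar g=\mathbb E_ug(u)\le1$ and $\zeta=\|g-\bar g\|$. Then

$$
\|Gf\|^2=\tfrac27\|G_0f\|^2+\tfrac57\|\mathsf A_1g\|^2,
$$

and both norms on the right are at most one.

Pointwise, $f\le P+|g-\bar g|P$. Therefore (3) gives

$$
\|G_0f\|\le\sqrt{1-\gamma/2}+\zeta\le1-\gamma/4+\zeta.
$$

Expansion gives $\|\mathsf A_1g\|^2\le1-(1-\mu^2)\zeta^2$. Use the first estimate when $\zeta\le\gamma/8$ and the second otherwise. It follows that $\lambda(G)\le\lambda_0$ for an absolute constant $\lambda_0<1$.

### 3. The reduction

Choose a constant $t$ with $d^2\lambda_0^{t/6}\le\varepsilon$, and output the Choi state of $\mathcal N_{G^{\otimes t}}$. The number of keys, and hence of functions $h$, depends only on $d$ and $\varepsilon$. The matrix therefore has polynomial size and can be computed in polynomial time. Its entries are rational combinations of roots of unity of fixed order.

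In the colorable case, Proposition 1 gives an exact code and perfect teleportation. In the other case, (4) and Proposition 3 show that both resources are $\varepsilon$-useless. ∎

## Appendix D: Proof of Proposition 5

Choose the matchings independently and uniformly. The graph of the game is then a random $N$-lift of the complete bipartite graph $K_{D,p}$.

### 1. Vertex expansion and part (b)

Fix $S\subseteq U$ of size $s\le N/2$, and reveal its $ps$ edges one at a time. Each edge reaches a previously reached vertex with conditional probability at most $s/(N-s)\le2s/N$. The probability of at least $2s$ such repetitions is therefore at most $2^{ps}(2s/N)^{2s}$.

There are at most $(eDN/s)^s$ sets of size $s$. Take $\alpha=1/(8eD2^p)$. The union bound over $1\le s\le\alpha N$ is

$$
\sum_s\big(4eD2^p\,s/N\big)^s.
$$

Each term is at most $2^{-s}$ and tends to zero as $N\to\infty$, so the sum tends to zero.

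Thus, with high probability, every nonempty $S$ with $|S|\le\alpha N$ has more than $(p-2)|S|$ neighbors. More than $(p-4)|S|$ of these have exactly one edge to $S$. Consequently, fewer than $4|S|$ edges from $S$ lead to neighbors shared within $S$.

Let $S$ be the support of $y$. For $u\in S$, the linear form $x\mapsto y_u\cdot(Hx)_u$ is a nonzero parity check on the evaluations of cubic polynomials. It involves at least five neighbors of $u$, because any four evaluations are unconstrained. Coefficients at unshared neighbors cannot cancel in the sum over $u$. Hence $|H^{\mathsf T}y|\ge5|S|-4|S|=|y|$, which proves (b).

### 2. Spectral expansion

Bordenave and Collins [23] proved that, with probability tending to one, the new eigenvalues of a random lift of a fixed graph have absolute value at most $o(1)$ plus the spectral radius of its universal cover.

Here that radius is $\sqrt{D-1}+\sqrt{p-1}$, and the old eigenvalues are $0$ and $\pm\sqrt{Dp}$. After division by $\sqrt{Dp}$, the operator $\mathsf A$ has norm at most $2/\sqrt p$ on functions of mean zero. Fix matchings that have both expansion properties.

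### 3. Choice of the shift

Choose $z$ uniformly among shifts, and fix labels $x\in\mathbb F^V$ on $V$. The words $(x_{v(u,i)}-z_{ui})_{i\in\mathbb F}$ are independent for different $u$. Each is uniform modulo the evaluations of cubic polynomials. Its best agreement with a cubic polynomial is therefore distributed as for a uniformly random word.

The probability of agreement in at least $l$ places is at most $p^4\binom pl p^{-l}\le p^4/l!$. Taking $l=\lceil\sqrt p\rceil$ shows that, for large $p$, the expected best fraction of satisfied edges at $u$ is at most $2/\sqrt p$.

By Hoeffding's inequality, the average of these fractions over $u$ exceeds $3/\sqrt p$ with probability at most $e^{-2|U|/p}=e^{-2p^2N}$. There are only $e^{pN\ln p}$ choices of $x$. Some shift $z^*$ therefore has $\operatorname{val}(G_{z^*})\le3/\sqrt p$.

### 4. Part (a)

Let $G=G_{z^*}$, and take $f\ge0$ with $\|Tf\|=1$. For $\tau>0$, split $f=f_1+f_2$, where $f_1$ is the restriction to those $u$ with $(Tf)(u)\le\tau$.

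The function $Tf_2$ has norm at most one and mean at most $1/\tau$. By (3) and spectral expansion,

$$
\|Gf\|\le\|Gf_1\|+\|\mathsf ATf_2\|\le\tau\big(3/\sqrt p\big)^{1/2}+\frac1\tau+\frac2{\sqrt p}.
$$

With $\tau=p^{1/8}$, this is at most $5p^{-1/8}$, which is at most $\delta$ for large $p$.

Finally, the relabelings $a\mapsto a+a_u^x$ at $u$ and $b\mapsto b+x_v$ at $v$ carry $G_{z^*}$ to $G_{z^*+Hx}$. All of these games therefore have the same $\lambda$. ∎

## Appendix E: Proof of Theorem 6

Apply Proposition 5 with $\delta=(\varepsilon/d^2)^6$, and take $\mathcal N=\mathcal N_{G_{z^*}}$. This channel and its Choi state are $\varepsilon$-useless by Proposition 3. Its input and output dimensions are constant multiples of $N$, so we can keep them at most $n$ with $N=\Theta(n)$. Put $t=\lfloor\alpha N/2\rfloor$, and assume $N$ is large enough that $t\ge Dp$.

### 1. A positive functional on functions of low degree

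This step is the standard construction of [20], included for completeness.

Let $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the field trace, and put $e_\xi(x)=(-1)^{\operatorname{tr}(\xi\cdot x)}$. A function on $\mathbb F^V$ has degree at most $t$ if it is a linear combination of the $e_\xi$ with $|\xi|\le t$. A function of at most $t$ coordinates has degree at most $t$, and degree is subadditive under products.

For $|\xi|\le t$, call $\xi$ *derivable* if $\xi=H^{\mathsf T}y$ for some shift $y$ with $|y|\le t$. Proposition 5(b) shows that $y$ is unique. Define a linear functional on functions of degree at most $t$ by

$$
\widetilde{\mathbb E}\,e_\xi=\begin{cases}(-1)^{\operatorname{tr}(y\cdot z^*)}&\text{if }\xi\text{ is derivable through }y,\\0&\text{otherwise.}\end{cases}
$$

In particular, $\widetilde{\mathbb E}\,1=1$.

Suppose that $\xi$ and $\xi'$ are derivable through $y$ and $y'$, and that $|\xi+\xi'|\le t$. Since $|y+y'|\le\alpha N$, Proposition 5(b) gives $|y+y'|\le|\xi+\xi'|\le t$. Thus $\xi+\xi'$ is derivable through $y+y'$. As the field has characteristic two, it follows that

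$$
\widetilde{\mathbb E}\,e_{\xi+\xi'}=\widetilde{\mathbb E}\,e_\xi\cdot\widetilde{\mathbb E}\,e_{\xi'}\tag{E1}
$$

whenever $\xi$ is derivable and $|\xi'|,|\xi+\xi'|\le t$. We need two consequences.

*Positivity.* On vectors of weight at most $t/2$, write $\xi\sim\xi'$ if $\xi+\xi'$ is derivable. This is an equivalence relation. The matrix $\widetilde{\mathbb E}[e_\xi e_{\xi'}]$ vanishes between different classes. Within the class of $\xi_0$, (E1) shows that it equals $\widetilde{\mathbb E}[e_{\xi+\xi_0}]\,\widetilde{\mathbb E}[e_{\xi'+\xi_0}]$. The matrix is therefore positive semi-definite. Hence

$$
\widetilde{\mathbb E}\,|\varphi(x)\rangle\langle\varphi(x)|\ge0\tag{E2}
$$

for every vector $\varphi(x)$ whose entries have degree at most $t/2$.

*Local consistency.* Let $S\subseteq U$ have size at most $D$. Suppose that $g$ depends only on the coordinates at neighbors of $S$, and vanishes whenever $(Hx)_u=z_u^*$ for all $u\in S$. We claim that $\widetilde{\mathbb E}g=0$.

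The indicator $1_S$ of these equations is the average of $(-1)^{\operatorname{tr}(y\cdot z^*)}e_{H^{\mathsf T}y}$ over shifts $y$ supported on $S$. All functions involved depend on the same set of at most $Dp\le t$ coordinates. By (E1), $\widetilde{\mathbb E}g=\widetilde{\mathbb E}[1_Sg]=0$.

### 2. The extension channel

For every $x\in\mathbb F^V$, the protocol $\mathcal L^x$ is a one-way LOCC channel. Its messages $(a_0,\theta,w)$ range over a set that does not depend on $x$. Let $\mathcal M^x$ be the extension in which Alice sends her message to $k$ Bobs, each of whom applies the same decoder.

Each Kraus operator of $\mathcal M^x$ is a tensor product of one factor for Alice and one for each Bob. An entry of Alice's factor depends on $x$ through a single label $\ell(u)$, and hence through four coordinates. An entry of a Bob's factor depends on one label $\ell(u)$ and one label $\ell(v)$, and hence on at most five coordinates.

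The Choi operator of $\mathcal M^x$ is thus a sum of terms $|\varphi(x)\rangle\langle\varphi(x)|$. Each $\varphi(x)$ is a product vector across the parties, with entries of degree at most $4+5k$. Transposing any set of parties conjugates the corresponding factors and leaves the degree unchanged.

Suppose that $2(4+5k)\le t$. Define $\mathcal M=\widetilde{\mathbb E}\,\mathcal M^x$ and $\mathcal L=\widetilde{\mathbb E}\,\mathcal L^x$, entrywise on Choi operators. By (E2), the Choi operator of $\mathcal M$ and all of its partial transposes are positive semi-definite.

Trace preservation, permutation covariance, and the marginal conditions are affine identities that hold for every $x$. They survive the application of $\widetilde{\mathbb E}$. Hence $\mathcal L$ is a $k$-PPT-extendible channel.

### 3. The simulated channel

Fix $a_0$, $\theta$, and $v$, and let $S$ be the set of neighbors of $v$. By Proposition 1(a), every matrix entry of $\mathcal S_v-\mathrm{id}^d/|V|$, as a function of $x$, meets the hypothesis of local consistency. Thus $\widetilde{\mathbb E}\,\mathcal S_v=\mathrm{id}^d/|V|$. Summing over $v$ gives

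$$
\widetilde{\mathbb E}\,[\mathcal D^{\ell\theta}\circ\mathcal N\circ\mathcal E^{\ell\theta}]=\mathrm{id}^d.\tag{E3}
$$

By (7), $\mathcal L(\cdot\otimes\rho)=\mathrm{id}^d$, and so $e^d_{k\rm PE}(\rho)=0$.

For error correction, replace $\mathcal M^x$ with $\mathbb E_{a_0,\theta}\,\mathcal E^{\ell\theta}\otimes(\mathcal D^{\ell\theta})^{\otimes k}$. The degree count is the same. Non-signaling from Alice is one more affine identity that holds for every $x$. Equation (E3) then gives $e^d_{k\rm PENS}(\mathcal N)=0$.

Since $t=\Theta(n)$, both conclusions hold for all $2\le k\le\eta n$, with a suitable $\eta>0$. ∎

## Appendix F: Proof of Theorem 7

### 1. The lower bound

The positive semi-definite rank of a nonnegative matrix is the least $R$ for which its entries can be written as $\operatorname{Tr}[X_xY_{x'}]$, with real positive semi-definite $R\times R$ factors. We use two results about it.

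**Factorization theorem** ([24]; see also [21, Theorem 2.4]). *Take finitely many points in a set of size $R$, in the sense of Section II B, and finitely many affine functions that are nonnegative on that set. The matrix of their values has positive semi-definite rank at most $R+1$.*

**Rank theorem** ([21, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $x$ and $x'$ be uniform on finite sets. Let $\phi(x)$ and $\phi'(x')$ be bit strings of equal length, each uniform on every set of at most $2t$ coordinates, where $t\ge1$. Let $P_{x'}$ be real polynomials of degree at most $t$ in the bits, such that the matrix $P_{x'}(\phi(x))$ has entries in $[0,1]$.*

*Obtain $z$ from $\phi'(x')$ by flipping each bit independently with probability $(1-\varrho^2)/2$, where $0<\varrho<1$. If $\mathbb E\,P_{x'}(z)\le-\delta_0<0$, then the positive semi-definite rank $R'$ of the matrix satisfies*

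$$
c_2R'^2\ge\delta_0\exp\big(c_1t(1-\varrho)^{3/2}\big).
$$

Take the games and the value $t=\Theta(n)$ from Appendix E. For every shift $z$, embed $\rho_z=\rho_{G_z}$ in local dimension $n$. Extend the protocols $\mathcal L^{x'}$ to the added dimensions in any way that does not depend on $z$.

Let $\mathfrak S$ satisfy the hypothesis of (a) and have size $R$. Let $\mathfrak S'$ consist of its elements that are invariant under twirling of $A$ and $B$. This adds only linear equations, so $\mathfrak S'$ has size at most $R$. It contains the twirl of every $\mathcal L^{x'}$, and on $\mathfrak S'$ the simulation error equals one minus the entanglement fidelity.

Write shifts as bit strings, using a basis of $\mathbb F$ over $\mathbb F_2$ and omitting the coordinates with $i\in I_0$. For $x,x'\in\mathbb F^V$, set

$$
\phi(x)=z^*+Hx,\qquad\phi'(x')=Hx',
$$

$$
P_{x'}(z)=1-\varepsilon-F\big(\mathcal L^{x'}(\cdot\otimes\rho_z)\big).
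$$

We verify the hypotheses of the rank theorem.

*Entries.* Every $\rho_{\phi(x)}$ is $\varepsilon$-useless, by Propositions 3 and 5(a). The affine function $\mathcal L\mapsto1-\varepsilon-F(\mathcal L(\cdot\otimes\rho_{\phi(x)}))$ is therefore nonnegative on $\mathfrak S'$. Since twirling preserves fidelity, the matrix $P_{x'}(\phi(x))$ has entries in $[0,1]$. Its positive semi-definite rank is at most $R+1$.

*Uniformity.* By Proposition 5(b), $H^{\mathsf T}$ is injective on the shifts supported on any fixed set of at most $2t$ elements of $U$. The restriction of $Hx$ to such a set is thus a surjective linear function of $x$. Both families of strings have the required uniformity.

*Degree.* By Proposition 1, $F(\mathcal L^{x'}(\cdot\otimes\rho_z))$ is a sum of nonnegative terms indexed by $v$. Each term depends on at most $b_0=Dpr$ bits of $z$, and it equals $1/|V|$ when those bits agree with $Hx'$. In particular, $P_{x'}$ has degree at most $b_0$, which is at most $t$ for large $n$.

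*Noise.* Take $\varrho=1-\varepsilon/(2b_0)$. Each bit is flipped with probability at most $1-\varrho$. The bits relevant to a given $v$ are therefore all unchanged with probability at least $1-\varepsilon/2$. Hence the expected fidelity is at least $1-\varepsilon/2$, and $\mathbb E\,P_{x'}(z)\le-\varepsilon/2$.

The parameter $\varrho$ does not depend on $n$. The rank theorem now gives $R\ge e^{\eta n}$ for some $\eta>0$ and all large $n$.

### 2. The upper bound

We restrict Alice to a fixed finite family of measurement directions. The depolarizing identity below, and the resulting approximation of the state space by a polytope, are familiar from work on separability [25].

Let $\nu=dn$ be the dimension of $A\hat A$, and put $l=\lceil\nu/\varepsilon\rceil$. By Carathéodory's theorem, there are unit vectors $\varphi_i$ and weights $\mu_i\ge0$ such that

$$
\sum_i\mu_i|\varphi_i\rangle\langle\varphi_i|^{\otimes(l+1)}=\int d\varphi\ |\varphi\rangle\langle\varphi|^{\otimes(l+1)},
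$$

with at most $\binom{\nu+l}{l+1}^2\le4^{\nu+l}$ terms.

For a unit vector $\psi$, put $p(i|\psi)=\mu_i\binom{\nu+l-1}{l}|\langle\psi|\varphi_i\rangle|^{2l}$. The Haar integral gives

$$
\sum_ip(i|\psi)\,|\varphi_i\rangle\langle\varphi_i|=\mathcal P(|\psi\rangle\langle\psi|),\qquad\mathcal P(X)=\frac{lX+\operatorname{Tr}[X]\,I}{l+\nu}.\tag{F1}
$$

Indeed, the left side has trace one, commutes with every unitary that fixes $\psi$, and has expectation $(l+1)/(l+\nu)$ in $\psi$. The channel $\mathcal P$ on $A\hat A$ is self-adjoint, and $\frac12\|\mathcal P-\mathrm{id}\|_\diamond\le\nu/(l+\nu)\le\varepsilon$.

Let $\mathfrak T$ consist of the channels

$$
\omega\mapsto\sum_i\mathcal C^i_{\hat B\to B}\big(\langle\varphi_i|\omega|\varphi_i\rangle\big),
$$

where each $\mathcal C^i$ is completely positive, $\operatorname{Tr}\circ\,\mathcal C^i=t_i\operatorname{Tr}$ for a scalar $t_i$, and $\sum_it_i|\varphi_i\rangle\langle\varphi_i|=I$. Each of these channels has the form (1), so $\mathfrak T$ is a tightening.

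Let $\mathfrak S$ consist of all channels $\mathcal L$ with $\mathcal L\circ\mathcal P\in\mathfrak T$. Both sets are described by linear equations and at most $4^{\nu+l}+1$ positive semi-definite blocks, each of size polynomial in $n$. Their sizes are therefore $e^{O(n)}$.

To see that $\mathfrak S$ is a relaxation, take $\mathcal L$ as in (1) and refine its POVM so that $\Lambda^x=s_x|\psi_x\rangle\langle\psi_x|$. By (F1), $\mathcal L\circ\mathcal P$ belongs to $\mathfrak T$, with

$$
\mathcal C^i=\sum_xs_x\,p(i|\psi_x)\,\mathcal D^x.
$$

Finally, every $\mathcal L\in\mathfrak S$ is within normalized diamond distance $\varepsilon$ of $\mathcal L\circ\mathcal P\in\mathfrak T$. Thus $e_{\mathfrak T}(\rho)\le e_{\mathfrak S}(\rho)+\varepsilon$ for every state $\rho$. ∎
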